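\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsthm,amsmath,amsfonts,amssymb,bm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Ct}{\tilde{\mathbb{C}}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Gb}{\mathbb{G}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\mf}{\mathfrak{m}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Op}{O_\prec}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Beyond Stute's representation: Edgeworth expansions and second-order accurate resampling for smooth, possibly data-adaptive empirical copulas}
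\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One-term Edgeworth expansions are derived for Cram\'er--von Mises statistics built from the empirical copula, the empirical beta copula and data-adaptive versions of the latter, and for the rejection probabilities of the corresponding resampling tests. Tests of bivariate exchangeability and radial symmetry are covered. The remainder in Stute's representation does not affect the law of the unsmoothed statistic, even at order $n^{-1/2}$, whereas smoothing and resampling do. The multiplier bootstrap, Efron's bootstrap with random tie-breaking and the smooth bootstrap are all shown to be conservative, with level errors of exact order $n^{-1/2}$ and explicit constants. Subtracting a computable term from each replicate makes all three second-order accurate.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\Xc_n=(\bm X_1,\dots,\bm X_n)$ consist of independent copies of a random vector in $\R^d$, $d\ge2$, with continuous marginal distribution functions (d.f.s) $F_1,\dots,F_d$ and copula $C$. The unobservable vectors $\bm U_i=(F_1(X_{i1}),\dots,F_d(X_{id}))$ then have d.f.\ $C$. Write $n\hat U_{ij}$ for the rank of $X_{ij}$ in the $j$th component sample. The \emph{empirical copula} $C_n$ is the empirical d.f.\ of $\hat{\bm U}_1,\dots,\hat{\bm U}_n$, and $\Cb_n=\sqrt n(C_n-C)$ is the empirical copula process. Its fine properties are usually studied under the following assumption of Segers \cite{Seg12}, in which $\sigma(a)=\{a(1-a)\}^{1/2}$.

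\begin{cond}[Smooth partial derivatives]\label{cond:pd}
For all $j,j'$, the derivative $\dot C_j=\partial_jC$ exists and is continuous on $\{\bm u\in[0,1]^d:0<u_j<1\}$, and $\ddot C_{jj'}=\partial_j\partial_{j'}C$ exists and is continuous on $\{\bm u\in[0,1]^d:0<u_j,u_{j'}<1\}$. On the latter set, $|\ddot C_{jj'}(\bm u)|\le L\min\{\sigma^{-2}(u_j),\sigma^{-2}(u_{j'})\}$ for a constant $L$.
\end{cond}

Set $\dot C_j=0$ where $u_j\in\{0,1\}$. Let $G_n$ be the empirical d.f.\ of the $\bm U_i$, let $\alpha_n=\sqrt n(G_n-C)$, and collect the margins of $\alpha_n$ in $\bm Z_n(\bm u)=(Z_{n,1}(u_1),\dots,Z_{n,d}(u_d))$. Stute's representation \cite{Stu84,Seg12} says that, under Condition~\ref{cond:pd}, the uniform distance between $\Cb_n$ and
\begin{equation}\label{eq:Ct}
\Ct_n(\bm u)=\alpha_n(\bm u)-\sum_{j=1}^d\dot C_j(\bm u)Z_{n,j}(u_j)
\end{equation}
is almost surely $O(n^{-1/4})$ up to logarithmic factors. Kojadinovic \cite{Koj22} extended it to $\Cb_n^\nu=\sqrt n(C_n^\nu-C)$, where
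$$
C_n^\nu(\bm u)=\int_{[0,1]^d}C_n(\bm w)\,\dd\nu_{\bm u}^{\Xc_n}(\bm w)
$$
and $\nu_{\bm u}^{\Xc_n}$ is a possibly data-dependent law with mean $\bm u$ \cite{KojYi21}. When the smoothing variances are of order $1/n$, as for the \emph{empirical beta copula} \cite{SegSibTsu17}, the rate obtained in \cite{Koj22} is $O(n^{-1/6})$.

A main use of these representations is to justify resampling. Efron's bootstrap \cite{FerRadWeg04}, the multiplier bootstrap \cite{RemSca09,Seg12} and the smooth bootstrap \cite{KirSegTsu19,KojYi23} are all consistent, and first-order theory distinguishes neither the schemes nor the estimators. Simulations do distinguish them \cite{BucDet10,KirSegTsu19}, and the sizes of the symmetry tests reported in \cite{KirSegTsu19} are often well below the nominal level. Kiriliouk, Segers and Tsukahara \cite{KirSegTsu19} suggested higher-order asymptotics as a way to understand the schemes, while calling the computation ``a formidable task''. One obstacle is that the effects to be identified are of order $n^{-1/2}$, far below the accuracy of Stute's representation.

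This paper carries out the computation for Cram\'er--von Mises statistics. We expand their distributions, determine the leading level error of the three schemes, and show how to remove it. To our knowledge, neither such expansions nor a second-order accurate resampling test of this kind were available.

Several ingredients have a history. Janssen, Swanepoel and Veraverbeke \cite{JanSwaVer12} found a pointwise variance reduction for Bernstein copula estimators, of which the constant $\Delta$ below is an integrated analogue. Slow convergence of the bootstrap for sample quantiles goes back to \cite{Sin81}. Reading the remainder as a random time change is classical in Bahadur--Kiefer theory \cite{DehMas90}, as is the Taylor expansion of rank scores \cite{RuyShoZwe72}. Our treatment of characteristic functions follows the symmetrization method of G\"otze \cite{Got79,Got84}. The new step is to split the statistic at a frequency slightly below $\sqrt n$. Below that frequency, the effect of the ranks is an odd polynomial in $\alpha_n$. Above it, a law of large numbers suffices.

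\section{Main results}

Unless otherwise indicated, integrals are over $[0,1]^d$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([0,1]^d)$. The vector $\bm u_{-j}$ is $\bm u$ without its $j$th component.

\begin{cond}[Smooth density]\label{cond:dens}
$C$ has a density $c$ that is continuously differentiable on $(0,1)^d$, and $\int|\partial_jc(\bm u)|\,\dd\bm u_{-j}\le L\sigma^{-2}(u_j)$ for all $j$ and $u_j\in(0,1)$.
\end{cond}

Nonsingular Gaussian copulas and Clayton copulas with positive parameter satisfy Condition~\ref{cond:pd} \cite[Example~2.6]{BucPak24}. They also satisfy Condition~\ref{cond:dens}. For the former, the integral is a multiple of $1/\Phi'\{\Phi^{-1}(u_j)\}$, with $\Phi$ the standard normal d.f. For the latter, $u_j\partial_j\log c$ is bounded.

\begin{cond}[Smoothing with dispersion $\kappa\ge0$]\label{cond:nu}
For any sample without ties, $C_n^\nu(\bm u)=n^{-1}\sum_{i=1}^n\Pr_\nu(\bm Y_i\le\bm u)$, where $\Pr_\nu$ is an auxiliary probability that may depend on the sample, $\bm Y_i$ is $[0,1]^d$-valued, and
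$$
Y_{ij}=\hat U_{ij}+n^{-1/2}\sigma(\hat U_{ij})\zeta_j+n^{-1}\xi_{ij}.
$$
Moreover, uniformly in the sample and in $i,j$:
\begin{itemize}
\item $\zeta_j$ is centered normal with variance $\kappa$ and, if $\kappa>0$, the copula of $\bm\zeta$ is either fixed or within uniform distance $O(n^{-1/2})$ of $C_n$;
\item $\Ex_\nu\xi_{ij}=\mu(\hat U_{ij})+O(n^{-1/2})$ for a fixed polynomial $\mu$, and $\Ex_\nu|\xi_{ij}|^p=O\{(\log n)^p\}$ for all $p\ge1$.
\end{itemize}
\end{cond}

The empirical copula and the empirical checkerboard copula satisfy this condition with $\kappa=0$. It holds with $\kappa=1$ and $\mu(a)=-a$ when $Y_{ij}$ is the $\Phi(\zeta_j)$-quantile of the Beta$(r,n+1-r)$ law, $r=n\hat U_{ij}$. Indeed, the strong approximation of the uniform quantile process \cite{CsoRev78} couples that law and the normal law with mean $r/n$ and variance $\sigma^2(r/n)/n$ with an $L^p$ error $O(n^{-1}\log n)$, uniformly in $r$, and the quantile coupling minimizes every $L^p$ error. Independent $\zeta_j$ give the empirical beta copula. Taking the empirical beta copula as the copula of $\bm\zeta$ gives the data-adaptive estimator with binomial smoothing margins in \cite[Eq.~(17)]{KojYi21}.

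The statistics under study are
$$
T_n^\nu=\|P\Cb_n^\nu\|^2,\qquad\text{where either}\quad Pf=f,\ c_P=1,\qquad\text{or}\quad Pf=f-f\circ s,\ c_P=2.
$$
Here $s$ is a symmetry of the cube (a permutation of the coordinates followed by reflections of some of them) such that no component $s_j(\bm u)$ is identically $u_j$. The first choice yields confidence balls and tests of simple hypotheses. When $d=2$, the choices $s(\bm u)=(u_2,u_1)$ and $s(\bm u)=(1-u_1,1-u_2)$ yield tests of exchangeability \cite{GenNesQue12} and radial symmetry \cite{GenNes14}, because $PC$ is known under these hypotheses.

Let $\Bb$ be a $C$-Brownian bridge with margins $\bm Z$, let $\Cb$ be obtained from $\Bb$ as in~\eqref{eq:Ct}, and let $\Psi$ and $\psi$ be the d.f.\ and the density of $T=\|P\Cb\|^2$. Finally, put $\vartheta_j=\dot C_j(1-\dot C_j)$.

\begin{thm}\label{thm:edge}
Under Conditions~\ref{cond:pd}, \ref{cond:dens} and~\ref{cond:nu}, for some $\eta>0$ depending only on $d$,
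$$
\sup_{x\in\R}\big|\Pr(T_n^\nu\le x)-\Psi(x)-n^{-1/2}\Delta\,\psi(x)\big|=O(n^{-1/2-\eta}),\qquad
\Delta=c_P\sqrt{\frac\kappa\pi}\sum_{j=1}^d\int\vartheta_j(\bm u)\sigma(u_j)\,\dd\bm u.
$$
\end{thm}

The limit law is thus accurate to $o(n^{-1/2})$ for the empirical copula, and to exact order $n^{-1/2}$ when $\kappa>0$. The copula of the smoothing distribution, known to be irrelevant to first order \cite{KojYi21,Tail26}, is still irrelevant at this order.

We consider two ways of producing replicates $T_n^*=\|P\Cb_n^*\|^2$. To each we attach a function $q$ on $[0,1]\times\R$. Below, $N,N_1,N_2,\dots$ are independent standard normal variables, independent of $\Xc_n$.

\emph{Multiplier bootstrap.} Fix $b>0$ and let $b_n=b/\sqrt n$; the choice in \cite{RemSca09} is $b=1$. With $\bm e_j$ the $j$th unit vector, let $\dot C_{n,j}(\bm u)=\{C_n(\bm u+b_n\bm e_j)-C_n(\bm u-b_n\bm e_j)\}/(2b_n)$ for $u_j\in[b_n,1-b_n]$, extended to the cube in any uniformly bounded way. Let $\Bb_n^*(\bm u)=n^{-1/2}\sum_iN_i\{\1(\hat{\bm U}_i\le\bm u)-C_n(\bm u)\}$, with margins $\bm Z_n^*$, and set
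$$
\Cb_n^*=\Bb_n^*-\sum_{j=1}^d\dot C_{n,j}Z_{n,j}^*,\qquad q(a,z)=\frac{z^2}{2b}+\sigma(a)\sqrt{\frac\kappa\pi}.
$$

\emph{Smooth bootstrap.} Let $C_n^{\nu'}$ be a genuine copula satisfying Condition~\ref{cond:nu} with dispersion $\kappa'$. Draw $n$ observations from it, and compute from them the estimator $C_n^{*\nu}$ and the marginal uniform empirical processes $\bm Z_n^*$. Set
\begin{equation}\label{eq:q}
\Cb_n^*=\sqrt n(C_n^{*\nu}-C_n^{\nu'}),\qquad q(a,z)=\Ex\big|z+\sigma(a)\sqrt{\kappa+2\kappa'}\,N\big|-\sigma(a)\frac{\sqrt{\kappa+\kappa'}+\sqrt{\kappa'}}{\sqrt\pi}.
\end{equation}
Drawing from the checkerboard copula is Efron's bootstrap with ties broken at random, for which $q(a,z)=|z|$ if $\kappa=0$.

For either scheme, define
$$
Q(\bm z)=c_P\sum_{j=1}^d\int\vartheta_j(\bm u)\,q\{u_j,z_j(u_j)\}\,\dd\bm u,
$$
and define $\hat Q$ likewise, with $\dot C_{n,j}(1-\dot C_{n,j})$ in place of $\vartheta_j$. For $\alpha\in(0,1)$, let $x_\alpha=\Psi^{-1}(1-\alpha)$. Let $\hat x_\alpha$ and $\hat x_\alpha^{\mathrm{cor}}$ be the $(1-\alpha)$-quantiles, given $\Xc_n$, of $T_n^*$ and of the \emph{corrected replicate} $T_n^*-n^{-1/2}\hat Q(\bm Z_n^*)$.

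\begin{thm}\label{thm:level}
Under Conditions~\ref{cond:pd}, \ref{cond:dens} and~\ref{cond:nu}, for both schemes, every $\alpha\in(0,1)$ and some $\eta>0$ depending only on $d$,
\begin{align}
\Pr(T_n^\nu>\hat x_\alpha)&=\alpha-n^{-1/2}\,\psi(x_\alpha)\,\Ex\{Q(\bm Z)\mid T=x_\alpha\}+O(n^{-1/2-\eta}),\label{eq:level}\\
\Pr(T_n^\nu>\hat x_\alpha^{\mathrm{cor}})&=\alpha+O(n^{-1/2-\eta}).\label{eq:cor}
\end{align}
The conditional expectation is taken in its continuous version, and $\psi(x_\alpha)\Ex\{Q(\bm Z)\mid T=x_\alpha\}>0$.
\end{thm}

The uncorrected tests are therefore conservative for large $n$, at every level and for every copula covered by the conditions. To compare them, take $d=2$, $Pf=f$ and the independence copula. Then $\bm Z$ and $T$ are independent, and the conditional expectation equals $\frac13\int_0^1\Ex\,q\{a,\sigma(a)N\}\,\dd a$:
\begin{center}
\begin{tabular}{lll}
\hline
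Estimator & Scheme & $\Ex\,Q(\bm Z)$\\
\hline
empirical copula & Efron & $\sqrt{2\pi}/24\approx0.104$\\
empirical copula & multiplier, $b=1$ & $1/36\approx0.028$\\
empirical beta copula & multiplier, $b=1$ & $1/36+\sqrt\pi/24\approx0.102$\\
empirical beta copula & smooth, $\kappa'=1$ & $(\sqrt2-1)\sqrt\pi/24\approx0.031$\\
\hline
\end{tabular}
\end{center}
Using the beta copula throughout divides the leading error of Efron's bootstrap by $2+\sqrt2$. The effects are sizeable: since $\Ex T=1/36$, the leading term for Efron's bootstrap at $n=100$ amounts to raising the critical value by $38\%$ of $\Ex T$.

The exponent $\eta$ delivered by the proofs is small, and we have not tried to optimize it. Supremum statistics and serially dependent data are not covered.

\section{Proof of Theorem~\ref{thm:edge}}

The three conditions are in force from now on. The letter $A$ denotes constants not depending on $n$, and $|\cdot|$ is the maximum norm. Adapting a notation of \cite{ErdKnoYau13}, we write $Y\prec a_n$, or $Y=\Op(a_n)$, if $(\Ex|Y|^p)^{1/p}=O(n^\eps a_n)$ for all $p\ge1$ and $\eps>0$, uniformly in nonrandom parameters. Such bounds are stable under products, conditional expectations, integration over parameters and maxima of polynomially many terms. Quantities that are $O(n^{-p})$ for all $p$, and events with such probabilities, are called \emph{negligible}. Since the variables below have polynomially bounded moments, negligible events can be discarded. We fix
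$$
\tau=1/(60d),\qquad\theta=\tau/3,\qquad\gamma=10^{-4}/d,\qquad\eta_0=\gamma/8,
$$
and prove both theorems for any $\eta<\eta_0$.

We treat the original sample and the smooth bootstrap together. Let $D$ be either $C$ or $C_n^{\nu'}$, and let $g=\sqrt n(D-C)$. Given $\Xc_n$, let $\bm U_1^*,\dots,\bm U_n^*$ be a random sample from $D$. Stars indicate quantities computed from it, and $\Pr^*,\Ex^*$ are conditional on $\Xc_n$. In particular,
$$
\alpha_n^*=\sqrt n(G_n^*-D),\qquad\Ct_n^*=\alpha_n^*-\sum_j\dot C_jZ_{n,j}^*,\qquad\Cb_n^*=\sqrt n(C_n^{*\nu}-D).
$$
When $D=C$, we have $g=0$, and $(\alpha_n^*,\Cb_n^*)$ is distributed as $(\alpha_n,\Cb_n^\nu)$. Each proof is to be read first for $D=C$. That case, applied to $\nu'$, supplies what is needed about $g=\Cb_n^{\nu'}$ in the other. Put $Q_D=0$ if $D=C$, and $Q_D=Q$ with $q$ as in~\eqref{eq:q} otherwise.

A \emph{V-statistic of order $l$} is an integral $V=\int h\,\dd(\alpha_n^*)^{\otimes l}$, and its \emph{size} is $\sup|h|$. The kernel $h$ may depend on $n$, and also on $\Xc_n$ if $D\neq C$. After centering $h$ in each argument, $V=n^{-l/2}\sum h(\bm U_{i_1}^*,\dots,\bm U_{i_l}^*)$. In an even moment of this sum, only tuples in which no index occurs exactly once contribute. Hence a V-statistic of size $\prec a_n$ is $\prec a_n$.

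Let $\varphi_{\bm k}(\bm u)\propto\prod_j\cos(\pi k_ju_j)$, $\bm k\in\{0,1,\dots\}^d$, be the orthonormal cosine basis, and extend functions on the cube to $\R^d$ by successive reflections. Take an even $C^\infty$ function $\chi:\R\to[0,1]$ supported in $[-1,1]$ with $\chi(0)=1$, let $K=n^{1/2-\theta}$, and define
$$
H\varphi_{\bm k}=\Big\{1-\prod_j\chi(k_j/K)\Big\}\varphi_{\bm k},\qquad M=P^\top(I-H^2)P.
$$
Equivalently,
\begin{equation}\label{eq:H}
Hf(\bm u)=\int_{\R^d}f(\bm u+n^{-1/2}\bm y)\,(\delta_{\bm0}-\mf^{\otimes d})(\dd\bm y),
\end{equation}
where $\mf$ is the signed measure with Fourier transform $\chi(n^\theta\omega/\pi)$. It has mass one, bounded total variation, and negligible variation outside $[-n^{2\theta},n^{2\theta}]$.

Composition with $s$ maps $\varphi_{\bm k}$ to $\pm\varphi_{\bm k'}$, where $\bm k'$ is a permutation of $\bm k$. Thus $H$ commutes with $P$, and $\|Pf\|^2=\langle Mf,f\rangle+\|PHf\|^2$. Lemmas~\ref{lem:low} and~\ref{lem:high} below deal with these two terms and give
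\begin{equation}\label{eq:decomp}
T_n^*=\|P\Ct_n^*\|^2+n^{-1/2}\{V_1+V_2+V_3-\Delta+Q_D(\bm Z_n^*)\}+\Op(n^{-1/2-\eta_0}),
\end{equation}
where $V_l$ is a V-statistic of order $l$ and size $\prec1$, and
\begin{equation}\label{eq:V2}
V_2=-2\sum_j\int(M\Ct_n^*)(\bm u)\,Z_{n,j}^*(u_j)\,\partial_jg(\bm u)\,\dd\bm u.
\end{equation}
Theorem~\ref{thm:edge} then follows from Lemma~\ref{lem:dist} with $D=C$ and $R=-\Delta$.

We begin with a refinement of Stute's representation. Call a random function $f$ on the cube \emph{regular} if $\sup|f|\prec1$ and $\sup_{\bm u,\bm v}|f(\bm u)-f(\bm v)|/(|\bm u-\bm v|^{1/2}+n^{-3/8})\prec1$. Write $\sigma(\bm u)\bm\zeta=(\sigma(u_j)\zeta_j)_j$.

\begin{lem}\label{lem:stute}
The functions $\bm Z_n^*$, $\Ct_n^*$, $\Cb_n^*$ and $g$ are regular, and
\begin{equation}\label{eq:stute}
\sup_{\bm u}\Big|(\Cb_n^*+g)(\bm u)-\Ex_\nu(\Ct_n^*+g)\big[\bm u-n^{-1/2}\{\bm Z_n^*(\bm u)+\sigma(\bm u)\bm\zeta\}\big]\Big|\prec n^{-3/8}.
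\end{equation}
In particular, $\sup|\Cb_n^\nu-\Ct_n|\prec n^{-1/4}$.
\end{lem}

\begin{proof}
Condition~\ref{cond:pd} implies that
\begin{gather}
|\dot C_j(\bm v)-\dot C_j(\bm u)|\le A\min\{1,|\bm v-\bm u|/\sigma^2(u_j)\},\label{eq:lip}\\
\Big|C(\bm v)-C(\bm u)-\sum_j\dot C_j(\bm u)(v_j-u_j)\Big|\le A\sum_j\min\{|v_j-u_j|,(v_j-u_j)^2/\sigma^2(u_j)\}.\label{eq:taylor}
\end{gather}
The first bound follows from $0\le\dot C_j\le1$ and the mean value theorem; see \cite[Lemma~4.3]{Seg12}. For the second, reset to $u_j$ each coordinate with $|v_j-u_j|\ge\sigma^2(u_j)/2$, at a cost of at most $2|v_j-u_j|$. Along the remaining segment, $|\ddot C_{jj'}|\le2L/\{\sigma(u_j)\sigma(u_{j'})\}$ for the coordinates that move, and Taylor's formula applies.

Bernstein's inequality on a grid of mesh $1/n$, together with the uniform margins of $D$, gives
\begin{equation}\label{eq:box}
\sup_B|\alpha_n^*(B)|/\{D(B)+1/n\}^{1/2}\prec1,
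\end{equation}
where $B$ ranges over boxes. Hence $\alpha_n^*$ and $\bm Z_n^*$ are regular, and $|Z_{n,j}^*(a)|\prec\sigma(a)+n^{-1/2}$ simultaneously for all $a$. By~\eqref{eq:lip}, $\Ct_n^*$ is regular as well.

Let $v_j$ be the $\lfloor nu_j\rfloor$th order statistic of the $j$th component sample, or zero if $nu_j<1$. Then $C_n^*(\bm u)=G_n^*(\bm v)$ and $\bm u-\bm v=n^{-1/2}\bm Z_n^*(\bm v)+O(1/n)$. Applying~\eqref{eq:taylor} at the base point $\bm v$, we get, uniformly in $\bm u$,
\begin{equation}\label{eq:unsm}
\sqrt n(C_n^*-C)(\bm u)=(\Ct_n^*+g)(\bm v)+\Op(n^{-1/2}),\qquad\bm v=\bm u-n^{-1/2}\bm Z_n^*(\bm u)+\Op(n^{-3/4}).
\end{equation}

Next, let $\bm w=\bm u-n^{-1/2}\sigma(\bm u)\bm\zeta$. Its projection $\bar{\bm w}$ on the cube is within $|\bm\zeta|^2/n$ of $\bm w$. We have $|\sigma(a)-\sigma(u_j)|\le\min\{|a-u_j|^{1/2},|a-u_j|/\sigma(u_j)\}$, which by subadditivity is at most $|a-w_j|^{1/2}+n^{-1/2}|\zeta_j|$. It follows that $Y_{ij}^*-u_j$ and $\hat U_{ij}^*-w_j$ have the same sign unless $|\hat U_{ij}^*-w_j|\le(3\zeta_j^2+2|\xi_{ij}|)/n$. Therefore $C_n^{*\nu}(\bm u)=\Ex_\nu C_n^*(\bar{\bm w})+\Op(1/n)$. Also, $\Ex_\nu C(\bar{\bm w})=C(\bm u)+O(1/n)$ by~\eqref{eq:taylor}.

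Now~\eqref{eq:stute} follows from~\eqref{eq:unsm} at $\bar{\bm w}$ and the regularity of $\bm Z_n^*$ and $\Ct_n^*+g$. In turn, \eqref{eq:stute} implies that $\Cb_n^*$ is regular and, for $D=C$, gives the last assertion.
\end{proof}

\begin{lem}\label{lem:low}
$\langle M\Cb_n^*,\Cb_n^*\rangle=\langle M\Ct_n^*,\Ct_n^*\rangle+n^{-1/2}(V_1+V_2+V_3)+\Op(n^{-1/2-\theta/2})$, with $V_1,V_2,V_3$ as described after~\eqref{eq:decomp}.
\end{lem}

\begin{proof}
Call a nonrandom function $J$ a \emph{score of scale $\Lambda$} if its partial derivatives of each order $l\ge0$ are $O(\Lambda^l)$ on the cube, where $1\le\Lambda\le2n^{1/2-\theta'}$ for some fixed $\theta'\in(0,1/4)$. Let $\bm r$ be a multi-index of order $l\ge1$ and let $\sigma^{\bm r}(\bm x)=\prod_j\sigma(x_j)^{r_j}$. We shall use the bounds
\begin{equation}\label{eq:ibp}
\sup_B\Big|\int_B\partial^{\bm r}J\,\dd C\Big|+\Big|\int\sigma^{\bm r}\partial^{\bm r}J\,\dd C\Big|\prec\Lambda^{l-1},\qquad\sup_B\Big|\int_BJ\,\dd g\Big|\prec1.
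\end{equation}
For the first, choose $j$ with $r_j\ge1$, discard $x_j\notin[1/n,1-1/n]$ and integrate by parts once in $x_j$. Condition~\ref{cond:dens}, the bound $\int c\,\dd\bm x_{-j}\le1$ and the integrability of $\sigma'$ give $O(\Lambda^{l-1}\log n)$.

The second bound is trivial if $D=C$. Once the argument below has been run in that case, \eqref{eq:score} shows that $\int J\,\dd\Cb_n^{\nu'}\prec1$ for every score. Mollify $\1_B$ at scale $n^{-1/2+\eps}$. Its product with $J$ becomes a score, and the integral changes by $O(n^\eps)$ because $C$ and $D$ have uniform margins. As $\eps$ is arbitrary and boxes can be restricted to a grid of mesh $1/n$, the bound follows.

\emph{Effect of the ranks.} We have $\int J\,\dd C_n^*=\int J\{\bm x+n^{-1/2}\bm Z_n^*(\bm x)\}\,\dd G_n^*(\bm x)$ and $G_n^*=C+n^{-1/2}(g+\alpha_n^*)$. By a Taylor expansion of sufficiently high fixed order, $\sqrt n\int J\,\dd(C_n^*-D)$ equals $\int J\,\dd\alpha_n^*+\Op(1/n)$ plus finitely many terms
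$$
\frac{n^{(1-l)/2}}{\bm r!}\int(\bm Z_n^*)^{\bm r}\,\partial^{\bm r}J\,\dd\big(C+n^{-1/2}g+n^{-1/2}\alpha_n^*\big),\qquad l\ge1.
$$
Since $Z_{n,j}^*(a)=\int\1(y_j\le a)\,\dd\alpha_n^*(\bm y)$, the three parts of such a term are V-statistics of orders $l$, $l$ and $l+1$. By~\eqref{eq:ibp}, their sizes are $\prec(\Lambda/\sqrt n)^{l-1}$, $(\Lambda/\sqrt n)^l$ and $(\Lambda/\sqrt n)^l$. In particular, $\int J\,\dd(C_n^*-C)\prec n^{-1/2}$ for every score.

\emph{Effect of the smoothing.} Expand $J(\bm Y_i^*)$ around $\hat{\bm U}_i^*$. By Condition~\ref{cond:nu},
$$
\sqrt n\int J\,\dd(C_n^{*\nu}-C_n^*)=n^{-1/2}\sum_j\int\mu(x_j)\partial_jJ\,\dd C_n^*+\sum_{\bm r:\,l\ge2}\frac{n^{(1-l)/2}}{\bm r!}\,\Ex_\nu\bm\zeta^{\bm r}\int\sigma^{\bm r}\partial^{\bm r}J\,\dd C_n^*+\Op(\Lambda^2/n),
$$
the sum being finite. Let $\ell=n^{-1/2+\theta'/2}$. Replacing $\sigma$ by $(\sigma^2+\ell)^{1/2}$ turns $\Lambda^{-l}\sigma^{\bm r}\partial^{\bm r}J$ into a score of scale $1/\ell$, and changes its integrals against $C$ and $C_n^*$ by $O(\ell)$. Hence $\int\sigma^{\bm r}\partial^{\bm r}J\,\dd(C_n^*-C)\prec\Lambda^{l-1}n^{-\theta'/2}$. Together with~\eqref{eq:ibp}, this shows that, up to $\Op(\Lambda n^{-1/2-\theta'/2})$, the terms with $l\ge3$ can be dropped and $C_n^*$ can be replaced by $C$ in the others. By Hoeffding's covariance formula, $\Ex_\nu\zeta_j\zeta_{j'}$ is within $\Op(n^{-1/2})$ of a constant. Altogether,
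\begin{equation}\label{eq:score}
\int J\,\dd\Cb_n^*=\Big\{\int J\,\dd\alpha_n^*+\sum_j\int Z_{n,j}^*\partial_jJ\,\dd C\Big\}+n^{-1/2}\Big\{W_0+W_2+\sum_j\int Z_{n,j}^*\partial_jJ\,\dd g\Big\}+\Op(\Lambda n^{-1/2-\theta'/2}).
\end{equation}
The first brace is a V-statistic of order one and size $\prec1$. In the second, $W_0\prec\Lambda$ is nonrandom, while $W_2$ and the sum are V-statistics of orders two and one, with sizes $\prec\Lambda$.

\emph{Summation.} Let $J_{\bm k}(\bm x)=\int_{\bm u\ge\bm x}\varphi_{\bm k}(\bm u)\,\dd\bm u$, $\lambda_{\bm k}=\prod_j(1+k_j)^{-1}$ and $\Lambda_{\bm k}=1+|\bm k|$. For $|\bm k|\le K$, the function $J_{\bm k}/\lambda_{\bm k}$ is a score of scale $\Lambda_{\bm k}$ with $\theta'=\theta$. By Fubini's theorem, for $J=J_{\bm k}$ the left-hand side of~\eqref{eq:score} is $\langle\Cb_n^*,\varphi_{\bm k}\rangle$, the first brace is $\langle\Ct_n^*,\varphi_{\bm k}\rangle$, and $\int Z_{n,j}^*\partial_jJ_{\bm k}\,\dd g=-\langle Z_{n,j}^*\partial_jg,\varphi_{\bm k}\rangle$.

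The matrix of $M$ has bounded entries, which vanish unless $|\bm k|\le K$ and $\bm k'$ is a permutation of $\bm k$. Furthermore, $\sum_{|\bm k|\le K}\lambda_{\bm k}^2\Lambda_{\bm k}=O(\log n)$ and $\sum_{|\bm k|\le K}\lambda_{\bm k}^2\Lambda_{\bm k}^2=O(K)$. Insert~\eqref{eq:score} in $\langle M\Cb_n^*,\Cb_n^*\rangle$. The cross products of the two braces give $n^{-1/2}(V_1+V_3+V_2)$, and the remaining error is $\prec n^{-1/2-\theta/2}+K/n$.
\end{proof}

For the high frequencies, we need a law of large numbers for increments that holds uniformly in the shifts. Call $\bm t:[0,1]^d\to\R^d$ \emph{admissible} if $|\bm t(\bm u)|\le n^\tau$ and $|\bm t(\bm u)-\bm t(\bm v)|\le n^\tau(|\bm u-\bm v|^{1/2}+n^{-3/8})$ for all $\bm u,\bm v$. Put
$$
\nabla_{\bm t}f(\bm u)=n^{1/4}\big[f\{\bm u+n^{-1/2}\bm t(\bm u)\}-f(\bm u)\big],\qquad\beta(a,a')=(|a|+|a'|-|a-a'|)/2.
$$

\begin{lem}\label{lem:lln}
Let $f,f'\in\{\Ct_n,\Ct_n^*\}$ and let $w$ be a nonrandom function with $|w|\le1$. Simultaneously for all admissible $\bm t,\bm t'$,
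$$
\int w\,\nabla_{\bm t}f\,\nabla_{\bm t'}f'=\1(f=f')\sum_j\int w\,\vartheta_j\,\beta(t_j,t_j')+\Op(n^{-\tau}),\qquad\int w\,\nabla_{\bm t}f\,\{(\nabla_{\bm t'}f')\circ s\}\prec n^{-\tau}.
$$
\end{lem}

\begin{proof}
By regularity, $\sup_{\bm t,\bm u}|\nabla_{\bm t}f(\bm u)|\prec n^{\tau/2}$. Divide the cube into $N_n^d$ equal cells, where $N_n=\lceil n^{8\tau}\rceil$. At a cost $\Op(n^{-\tau})$, we may discard the cells touching the boundary and replace $\bm t,\bm t'$ on each of the others by constant vectors in $n^{-1}\mathbb Z^d$. There are polynomially many choices per cell, and $N_n^dn^{-1/4+10\tau}=O(n^{-\tau})$. It thus suffices to prove both claims with error $\Op(n^{-1/4+10\tau})$ for constant $\bm t,\bm t'$ and $w$ supported in an interior cell.

Let $\delta=n^{\tau-1/2}$ and $\bm v=\bm u+n^{-1/2}\bm t$. Let $\bm u'$ stand for $\bm u$ in the first claim and for $s(\bm u)$ in the second. By~\eqref{eq:lip}, $\nabla_{\bm t}\Ct_n^*(\bm u)=n^{1/4}\int y_{\bm u}\,\dd\alpha_n^*+\Op(n^{1/4}N_n\delta)$, where
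$$
y_{\bm u}(\bm x)=\1(\bm x\le\bm v)-\1(\bm x\le\bm u)-\sum_j\dot C_j(\bm u)\{\1(x_j\le v_j)-\1(x_j\le u_j)\}.
$$
Define $y'_{\bm u'}$ in the same way from $\bm t'$, and let a bar denote centering under $D$. Then $|\bar y_{\bm u}(\bm x)|\le A\delta+A\sum_j\1(|x_j-u_j|\le\delta)$.

If $f\ne f'$, condition on $\Xc_n$. Up to the error just made, the integral is $n^{-1/4}$ times a sum of $n$ independent centered terms bounded by $\Op(\delta n^{\tau/2})$. It is therefore $\prec n^{-1/4+2\tau}$.

If $f=f'$, it suffices to consider $\Ct_n^*$. The integral becomes $n^{-1/2}\sum_{i,i'}h(\bm U_i^*,\bm U_{i'}^*)$, with $h(\bm x,\bm x')=\int w(\bm u)\bar y_{\bm u}(\bm x)\bar y'_{\bm u'}(\bm x')\,\dd\bm u$. We have $|h|\le A\delta$. Moreover, $|h|\le A\delta^2$ unless some $x_j$ is within $2\delta$ of some $x'_{j'}$ or $1-x'_{j'}$, which by~\eqref{eq:box} happens for $\Op(n^2\delta)$ pairs of observations. For a kernel centered in each argument, randomization and Khintchine's inequality for chaoses \cite[Chap.~3]{PenGin99} give
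$$
\Ex^*\Big|\sum_{i\ne i'}h(\bm U_i^*,\bm U_{i'}^*)\Big|^p\le A_p\,\Ex^*\Big\{\sum_{i\ne i'}|h(\bm U_i^*,\bm U_{i'}^*)|^2\Big\}^{p/2}.
$$
The off-diagonal terms thus contribute $\Op(n^{1/2}\delta^{3/2})$. The diagonal contributes
$$
\sqrt n\int w(\bm u)\Big(\int y_{\bm u}y'_{\bm u'}\,\dd D\Big)\dd\bm u+\Op(\sqrt n\,\delta^2).
$$

The product $y_{\bm u}y'_{\bm u'}$ is a bounded linear combination of indicators of boxes with one side at most $\delta$. Since $g$ is regular, replacing $D$ by $C$ costs $\Op(\delta^{1/2})$. Under $C$, two different coordinates fall in given interior intervals of length $2\delta$ with probability $O(N_n\delta^2)$. Outside such events,
$$
y_{\bm u}(\bm x)=\sum_j\{\1(x_j\le v_j)-\1(x_j\le u_j)\}\{\1(\bm x_{-j}\le\bm u_{-j})-\dot C_j(\bm u)\}.
$$
Conditioning on $x_j$ and using~\eqref{eq:lip}, we find $\int y_{\bm u}y'_{\bm u}\,\dd C=n^{-1/2}\sum_j\beta(t_j,t_j')\vartheta_j(\bm u)+O(N_n\delta^2)$. For $\bm u'=s(\bm u)$, the integral is $O(N_n\delta^2)$ unless $|u_j-s_j(\bm u)|\le2\delta$ for some $j$. The latter set has volume $O(\delta)$, and the integral is $O(\delta)$ on it. Both claims follow.
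\end{proof}

\begin{lem}\label{lem:high}
$\sqrt n\,\big(\|PH\Cb_n^*\|^2-\|PH\Ct_n^*\|^2\big)=-\Delta+Q_D(\bm Z_n^*)+\Op(n^{-\theta})$.
\end{lem}

\begin{proof}
Write $f[\bm t]$ for the function $\bm u\mapsto f\{\bm u-n^{-1/2}\bm t(\bm u)\}$. Apply Lemma~\ref{lem:stute} to $\Cb_n^*$ and then to $g$. With $\bm\zeta'$ the vector attached to $\nu'$, taken independent of $\bm\zeta$,
$$
\Cb_n^*=\Ex_\nu\Ct_n^*[\bm Z_n^*+\sigma\bm\zeta]+\Ex_\nu\Ex_{\nu'}\big\{\Ct_n[\bm Z_n+\bm Z_n^*+\sigma\bm\zeta+\sigma\bm\zeta']-\Ct_n[\bm Z_n+\sigma\bm\zeta']\big\}+\Op(n^{-3/8}),
$$
uniformly at distance more than $n^{-1/4}/2$ from the boundary. The second term is absent if $D=C$. The boundary layer of width $n^{-1/4}$ can be ignored, since $H\Cb_n^*$ and $H\Ct_n^*$ are uniformly $\prec n^{-1/4+\theta}$ by regularity.

Insert this expression in~\eqref{eq:H}. Values of $|\bm y|,|\bm\zeta|,|\bm\zeta'|$ above $n^{2\theta}$ are negligible. For the others, evaluating the shifts at $\bm u$ instead of $\bm u+n^{-1/2}\bm y$ costs $\Op(n^{-3/8+2\theta})$. Up to these errors, $n^{1/4}H\Cb_n^*$ is the sum of a mixture of the $\nabla_{\bm t}\Ct_n^*$ and a mixture of the $\nabla_{\bm t}\Ct_n$. The mixing measures have mass zero and bounded variation, and all the shifts are admissible outside a negligible event. Let $\Nc_\kappa$ be the centered normal law with variance $\kappa\sigma^2(u_j)$. Up to translations, the images of the two mixing measures under $\bm t\mapsto t_j(\bm u)$ are
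$$
(\delta_0-\mf)*\Nc_\kappa\qquad\text{and}\qquad(\delta_0-\mf)*\mathfrak d,\qquad\text{where}\quad\mathfrak d=\delta_{-Z_{n,j}^*(u_j)}*\Nc_{\kappa+\kappa'}-\Nc_{\kappa'}.
$$

For a signed measure $\mathfrak a$ of mass zero with Fourier transform $\hat{\mathfrak a}$, consider the translation-invariant quantity
$$
\Ec(\mathfrak a)=\iint\beta\,\dd\mathfrak a\,\dd\mathfrak a=-\frac12\iint|a-a'|\,\mathfrak a(\dd a)\,\mathfrak a(\dd a')=\frac1{2\pi}\int_\R\frac{|\hat{\mathfrak a}(\omega)|^2}{\omega^2}\,\dd\omega.
$$
Being uniform in the shifts, Lemma~\ref{lem:lln} can be integrated against data-dependent mixing measures. Hence the left-hand side in the statement equals
$$
c_P\sum_j\int\vartheta_j\,\big[\Ec\{(\delta_0-\mf)*\Nc_\kappa\}-\Ec(\delta_0-\mf)+\Ec\{(\delta_0-\mf)*\mathfrak d\}\big]\,\dd\bm u+\Op(n^{-\tau}),
$$
without the last summand if $D=C$. Now $0\le1-\hat\mf\le1$, and $\hat\mf(\omega)=0$ for $|\omega|\ge\pi n^{-\theta}$. Up to $\Op(n^{-\theta})$, the first two terms in the bracket therefore give
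$$
-\frac1{2\pi}\int_\R\frac{1-e^{-\kappa\sigma^2(u_j)\omega^2}}{\omega^2}\,\dd\omega=-\sigma(u_j)\sqrt{\frac\kappa\pi},
$$
and the third gives $\Ec(\mathfrak d)=q\{u_j,Z_{n,j}^*(u_j)\}$.
\end{proof}

The last identity also shows that the function $q$ in~\eqref{eq:q} is nonnegative, and positive for $z\ne0$.

It remains to pass from~\eqref{eq:decomp} to distributions. Consider functionals $R(\bm z)=\sum_j\int r_j\{\bm u,z_j(u_j)\}\,\dd\bm u$, where the $r_j$ are nonrandom and $|r_j(\bm u,z)|\le A(1+z^2)$. Let
$$
\phi_{\bm x}(\bm u)=\1(\bm x\le\bm u)-D(\bm u)-\sum_j\dot C_j(\bm u)\{\1(x_j\le u_j)-u_j\},\qquad y_i=P\phi_{\bm U_i^*},\qquad S=P\Ct_n^*=n^{-1/2}\sum_iy_i.
$$
The $y_i$ are bounded. Let $\Gamma_D$ be their conditional covariance operator, so that $\Gamma_C$ is the covariance of $\Gb=P\Cb$.

\begin{lem}\label{lem:gauss}
The operator $\Gamma_C$ has infinite rank and, for every $p\geq1$,
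\begin{equation}\label{eq:decay}
|\Ex\{R(\bm Z)e^{\ii tT}\}|\le A_p(1+|t|)^{-p}\sum_j\int\Ex|r_j\{\bm u,Z_j(u_j)\}|\,\dd\bm u.
\end{equation}
Hence the measure $\Ex\{R(\bm Z)\1(T\in\cdot)\}$ has a density $\psi_R$ with bounded derivatives of all orders. The densities $\psi$ and, for both schemes, $\psi_Q$ are positive on $(0,\infty)$.
\end{lem}

\begin{proof}
Take $D=C$. For almost all $\bm x^1,\dots,\bm x^k$, th numbers $x_j^i$ and $1-x_j^i$ are distinct. Then $P\phi_{\bm x^i}$ is the only one of $P\phi_{\bm x^1},\dots,P\phi_{\bm x^k}$ to jump across the hyperplane $\{u_1=x_1^i\}$. Its jump $\1(\bm x_{-1}^i\le\bm u_{-1})-\dot C_1(x_1^i,\bm u_{-1})$ does not vanish almost everywhere, because $\dot C_1$ is continuous. These functions are thus linearly independent, and $\Gamma_C$ has infinite rank.

Given $Z_j(a)=z$, the element $\Gb$ is Gaussian, its mean is linear in $z$, and its covariance is a rank-one perturbation of $\Gamma_C$. If $\mu_k$ are the eigenvalues of that covariance, the conditional characteristic function of $T$ has modulus at most $\prod_k(1+4t^2\mu_k^2)^{-1/4}$. Interlacing of eigenvalues gives~\eqref{eq:decay}.

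Conditionally, $T$ is also a sum of independent scaled noncentral $\chi_1^2$ variables and a constant proportional to $z^2$. Its density at a given $x>0$ is therefore positive for small $|z|$. Finally, $q\ge0$ with $q(a,z)>0$ for $z\ne0$, and $\int\vartheta_j>0$ because $\dot C_j$ passes continuously from $0$ to $1$ as $\bm u_{-j}$ varies.
\end{proof}

The coefficient in~\eqref{eq:level} is $\psi_Q(x_\alpha)$, which is thus positive.

\begin{lem}\label{lem:dist}
Suppose that the $r_j$ are Lipschitz in $z$, uniformly in $\bm u$. Let $V_1,V_3$ be V-statistics of orders one and three with sizes $\prec n^{1/100}$, let $V_2$ be given by~\eqref{eq:V2}, and let
$$
\bar T_n=\|S\|^2+n^{-1/2}\{V_1+V_2+V_3+R(\bm Z_n^*)\}+\Op(n^{-1/2-\eta_0}).
$$
Then
\begin{equation}\label{eq:dist}
\sup_x\big|\Pr^*(\bar T_n\le x)-\Psi(x)+n^{-1/2}\{\psi_R(x)+L_n(x)\}\big|\prec n^{-1/2-\eta_0}.
\end{equation}
Here $L_n=0$ if $D=C$. In general, $L_n(x)=\int l_{n,x}\,\dd\alpha_n$ for nonrandom functions $l_{n,x}$ that are uniformly $O(n^{1/100})$, and $\sup_x\{|L_n(x)|+|L_n'(x)|\}\prec n^{1/100}$.
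\end{lem}

\begin{proof}
The approximating function in~\eqref{eq:dist} has derivative $\prec1$, so terms $\Op(n^{-1/2-\eta_0})$ in $\bar T_n$ can be dropped. By~\eqref{eq:decay}, we may then mollify $r_j$ in $z$ at scale $n^{-\eta_0}$, so that its $k$th derivative is $O(n^{k\eta_0})$ for $k\ge1$. We thus take $\bar T_n=\|S\|^2+n^{-1/2}W$, with $W=V_1+V_2+V_3+R(\bm Z_n^*)$.

Call \emph{linear} any variable $\int l\,\dd\alpha_n$ with $l$ nonrandom and $\sup|l|=O(n^{10\gamma})$. We shall show that, for some linear $\hat L_t$ that vanishes if $D=C$,
\begin{align}
\Ex^*e^{\ii t\bar T_n}&=\Ex e^{\ii tT}+\ii tn^{-1/2}\big[\Ex\{R(\bm Z)e^{\ii tT}\}+\hat L_t\big]+\Op(|t|n^{-1/2-\tau}),&&|t|\le n^\gamma,\label{eq:small}\\
\Ex^*e^{\ii t\bar T_n}&\prec n^{-2},&&n^\gamma\le|t|\le n^{3/4}.\label{eq:large}
\end{align}
Prawitz's inequality \cite{Pra72} implies that any d.f.\ $F$ with characteristic function $\hat F$ satisfies, for all $x$ and all $t_0>0$,
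$$
\Big|F(x)-\frac12+\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-t_0}^{t_0}e^{-\ii tx}\frac{\hat F(t)}{\ii t}\,\dd t\Big|\le\frac A{t_0}\int_{-t_0}^{t_0}|\hat F(t)|\,\dd t.
$$
Taking $t_0=n^{3/4}$ and using~\eqref{eq:decay}, \eqref{eq:small} and~\eqref{eq:large} yields~\eqref{eq:dist}, with $L_n(x)$ the real part of $(2\pi)^{-1}\int_{|t|\le n^\gamma}e^{-\ii tx}\hat L_t\,\dd t$.

\emph{Gaussian comparisons.} Let $|t|\le n^\gamma$ and $f_t(x)=\exp(\ii t\|x\|^2)$. For $k\geq1$, the $k$th derivative $f_t^{(k)}(x)$ has norm at most $A_k|t|n^{(k-1)\gamma}(1+\|x\|)^k$. Let $\Gb_D$ be conditionally centered Gaussian with covariance $\Gamma_D$. Let $S'$ be obtained from $S$ by deleting at most three summands and replacing any number of the other $y_i$ by independent copies of $\Gb_D$. Lindeberg's replacement argument and the symmetry of $\Gb_D$ give
\begin{equation}\label{eq:odd}
\|\Ex^*f_t^{(k)}(S')\|\le A|t|n^{-1/2+5\gamma},\qquad k\in\{1,3\}.
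\end{equation}
Running the argument for $f_t$ itself to fourth order, and bounding the third-order terms by~\eqref{eq:odd}, shows that $\Ex^*f_t(S)=\Ex^*f_t(\Gb_D)+O(|t|n^{-1+10\gamma})$.

The kernel of $\Gamma_D$ is a combination, with bounded nonrandom coefficients, of terms $D(\bm u\wedge\bm v)-D(\bm u)D(\bm v)$. The kernel of $\Sigma=\Gamma_D-\Gamma_C$ is therefore uniformly $\prec n^{-1/2}$. If $D\neq C$, Lemma~\ref{lem:stute} shows that it equals $n^{-1/2}$ times a fixed bounded linear transform of $\alpha_n$, up to $\Op(n^{-3/4})$. The supremum of this kernel bounds both $|\mathrm{tr}\,\Sigma|$ and the Hilbert--Schmidt norm of $\Sigma$. Differentiating twice along the Gaussian laws with covariances $\Gamma_C+a\Sigma$, $a\in[0,1]$, we get
\begin{equation}\label{eq:cov}
\begin{split}
\Ex^*f_t(\Gb_D)&=\Ex e^{\ii tT}+\Ex^*\big[f_t(\Gb)\{\ii t\,\mathrm{tr}\,\Sigma-2t^2\langle\Sigma\Gb,\Gb\rangle\}\big]+\Op(|t|n^{-1+10\gamma})\\
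&=\Ex e^{\ii tT}+\ii tn^{-1/2}\times\text{linear}+\Op(|t|n^{-3/4+10\gamma}),
\end{split}
\end{equation}
where $\Gb$ is independent of $\Xc_n$.

The same two steps, replacement and interpolation, apply to $f_t(S)$ multiplied by $r_j\{\bm u,Z_{n,j}^*(u_j)\}$ or by $(M\Ct_n^*)(\bm u)Z_{n,j}^*(u_j)$. Stopped one order earlier, they show that the conditional expectation of such a product is within $\Op(n^{-1/2+10\gamma})$ of its counterpart with $\Bb$ in place of $\alpha_n^*$.

\emph{Proof of~\eqref{eq:small}.} We have $\Ex^*e^{\ii t\bar T_n}=\Ex^*f_t(S)+\ii tn^{-1/2}\Ex^*\{Wf_t(S)\}+\Op(t^2n^{-1+1/50})$. Only the V-statistics in $W$ remain to be treated.

Write $V_1$ and $V_3$ as sums over tuples, with kernels $h$ centered in each argument. Suppose that exactly $k$ indices $i_1,\dots,i_k$ occur once in a tuple. By centering, $f_t(S)$ can be replaced in $\Ex^*\{hf_t(S)\}$ by its $k$th mixed difference in the corresponding summands. Hence
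$$
\Ex^*\{hf_t(S)\}=n^{-k/2}\,\Ex^*\{h\,f_t^{(k)}(S')(y_{i_1},\dots,y_{i_k})\}+O(n^{-(k+1)/2+4\gamma}\sup|h|),
$$
where $S'$ omits all the indices of the tuple. Either $k$ is odd and~\eqref{eq:odd} applies, or the tuple is one of the $n$ constant triples. Summing gives $\Ex^*\{(V_1+V_3)f_t(S)\}\prec n^{-1/4}$.

Next, since $Z_{n,j}^*$ vanishes at $0$ and $1$,
$$
\Ex^*\{V_2f_t(S)\}=2\sum_j\int g\,\partial_j\rho_j^*,\qquad\rho_j^*(\bm u)=\Ex^*\{(M\Ct_n^*)(\bm u)Z_{n,j}^*(u_j)f_t(S)\},
$$
provided that $\rho_j^*$ is Lipschitz. To check this, note that $\int|\1(x_j\le a)-a|\,\dd D=2\sigma^2(a)$. By~\eqref{eq:lip}, the map $\bm u\mapsto\phi_\cdot(\bm u)$ is then Lipschitz into $L^1(D)$. By~\eqref{eq:H}, so is the bounded map $\bm u\mapsto a_{\bm u}=(M\phi_\cdot)(\bm u)$, uniformly in $n$ and $D$. With $a'_{\bm u}(\bm x)=\1(x_j\le u_j)-u_j$,
$$
\rho_j^*(\bm u)=\Ex^*\{a_{\bm u}(\bm U_1^*)a'_{\bm u}(\bm U_1^*)f_t(S)\}+(n-1)\Ex^*\{a_{\bm u}(\bm U_1^*)a'_{\bm u}(\bm U_2^*)f_t(S)\}.
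$$
In the last term, $f_t(S)$ can again be replaced by its mixed difference, whose expectation given $\bm U_1^*,\bm U_2^*$ is $O(n^{-1+2\gamma})$. Thus $\rho_j^*$ has Lipschitz constant $O(n^{2\gamma})$. By the central limit theorem, so has its nonrandom counterpart $\rho_j$ built from $\Bb$.

Let $g_0$ be a mollification of $g$ at scale $n^{-1/2}$. Then $\sup|g-g_0|\prec n^{-1/4}$ and $\sup|\partial_jg_0|\prec n^{1/4}$, so that
$$
\int g\,\partial_j(\rho_j^*-\rho_j)=\int(g-g_0)\,\partial_j(\rho_j^*-\rho_j)-\int(\rho_j^*-\rho_j)\,\partial_jg_0\prec n^{-1/4+10\gamma}.
$$
If $D\ne C$, the variable $\int g\,\partial_j\rho_j$ is linear up to $\Op(n^{-1/4+2\gamma})$ by Lemma~\ref{lem:stute}. This proves~\eqref{eq:small}.

\emph{Proof of~\eqref{eq:large}.} Let $m=\lceil n^{1+\gamma/2}/|t|\rceil$, so that $n^{1/4}\le m\le2n^{1-\gamma/2}$. Split $\alpha_n^*=\alpha'+\alpha''$, where $\alpha''$ collects the centered contributions of the first $3m$ observations. By the moment count used for V-statistics, each integration against $\alpha''$ gains a factor $(m/n)^{1/2}$. Since $n^{\eta_0}(m/n)^{1/2}=O(n^{-\gamma/8})$, a Taylor expansion of $R$ gives
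$$
W=W'+W''+\Op(n^{-3}),\qquad|t|n^{-1/2}W''\prec|t|n^{-1/2+1/100}(m/n)^{1/2}=O(n^{-1/10}).
$$
Here $W'$ does not involve $\alpha''$, and $W''$ is a polynomial of bounded degree in $\alpha''$.

Expand $\exp(\ii tn^{-1/2}W'')$ to order $20$. Up to $\Op(n^{-2})$, this expresses $\Ex^*e^{\ii t\bar T_n}$ as a sum of $O(n^A)$ terms $\Ex^*\{Yf_t(S)\}$, where each $Y\prec n^A$ involves a bounded number of the first $3m$ observations. For each term, choose two disjoint groups of $m$ observations not involved in $Y$, and condition on all the others. Let $S_1,S_2$ be the contributions of the two groups to $S$, and let $\tilde S_1,\tilde S_2$ be their independent symmetrizations. Two applications of the Cauchy--Schwarz inequality give
$$
\sup_x|\Ex^*f_t(x+S_1+S_2)|^4\le\Ex^*\exp(2\ii t\langle\tilde S_1,\tilde S_2\rangle).
$$
It suffices to show that the right-hand side is negligible.

Put $\hat S=(n/m)^{1/2}\tilde S_1$. Since $|t|n^{-1/2}\|\tilde S_1\|\prec n^{-1/10}$, we may integrate out $\tilde S_2$ using $0\le\cos x\le1-x^2/3$ for $|x|\le1$. Up to a negligible term, this gives the bound $\Ex^*\exp(-n^\gamma\langle\Gamma_D\hat S,\hat S\rangle)$. Fix $k$. Outside a negligible event, the $k$ largest eigenvalues of $\Gamma_D$ exceed a constant $a>0$. Let $\bm N$ be an independent standard normal vector in the corresponding eigenspace. The bound is at most $\Ex^*\exp\{\ii(2an^\gamma)^{1/2}\langle\bm N,\hat S\rangle\}$. Because $n^\gamma\le m^{1/2}$, the same cosine inequality bounds the latter by $\Ex\exp(-a^2n^\gamma\|\bm N\|^2)=O(n^{-k\gamma/2})$ plus a negligible term. As $k$ is arbitrary, the proof is complete.
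\end{proof}

\section{Proof of Theorem~\ref{thm:level}}

For both schemes, \eqref{eq:dist} holds for $T_n^*$ with $R=Q-\Delta$, and for the corrected replicate with $R=-\Delta$. For the multiplier bootstrap, this is Lemma~\ref{lem:mult} below. For the smooth bootstrap, it follows from~\eqref{eq:decomp} and Lemma~\ref{lem:dist}, since $\hat Q(\bm Z_n^*)-Q(\bm Z_n^*)\prec n^{-1/4}$ by~\eqref{eq:Theta} below.

As $\psi(x_\alpha)>0$, we can invert~\eqref{eq:dist} to obtain
$$
\hat x_\alpha=x_\alpha+n^{-1/2}\Big\{\frac{\psi_Q(x_\alpha)+L_n(x_\alpha)}{\psi(x_\alpha)}-\Delta\Big\}+\Op(n^{-1/2-\eta_0}).
$$
The same holds for $\hat x_\alpha^{\mathrm{cor}}$ without the term $\psi_Q(x_\alpha)$. Combining this with~\eqref{eq:decomp} for the original sample gives
$$
T_n^\nu-\hat x_\alpha=\|P\Ct_n\|^2+n^{-1/2}\Big\{V_1-\frac{L_n(x_\alpha)}{\psi(x_\alpha)}+V_3-\frac{\psi_Q(x_\alpha)}{\psi(x_\alpha)}\Big\}-x_\alpha+\Op(n^{-1/2-\eta_0}),
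$$
where $V_1$ and $V_3$ are now V-statistics in $\alpha_n$ with nonrandom kernels. The random part $L_n(x_\alpha)/\psi(x_\alpha)$ of the critical value can be absorbed in $V_1$. Lemma~\ref{lem:dist}, with $D=C$ and the constant $R=-\psi_Q(x_\alpha)/\psi(x_\alpha)$, yields~\eqref{eq:level}. With $R=0$, it yields~\eqref{eq:cor}.

\begin{lem}\label{lem:mult}
For the multiplier bootstrap, the conclusion of Lemma~\ref{lem:dist} holds for $T_n^*$ with $R=Q-\Delta$, and for $T_n^*-n^{-1/2}\hat Q(\bm Z_n^*)$ with $R=-\Delta$.
\end{lem}

\begin{proof}
Write $\Theta_j=\dot C_{n,j}-\dot C_j=\Theta_j'+\Theta_j''$, where
$$
\Theta_j'(\bm u)=\frac{\Cb_n(\bm u+b_n\bm e_j)-\Cb_n(\bm u-b_n\bm e_j)}{2b}\,\1(b_n\le u_j\le1-b_n).
$$
By Lemma~\ref{lem:stute} and~\eqref{eq:lip},
\begin{equation}\label{eq:Theta}
\sup|\Theta_j'|\prec n^{-1/4},\qquad|\Theta_j''(\bm u)|\le A\min\{1,b_n/\sigma^2(u_j)\},\qquad\int|\Theta_j|\prec n^{-1/4}.
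\end{equation}
Given $\Xc_n$, the process $\Bb_n^*$ is a $C_n$-Brownian bridge. Put $\Ct_n^*=\Bb_n^*-\sum_j\dot C_jZ_{n,j}^*$ and $Y=\sum_j\Theta_jZ_{n,j}^*$, so that
$$
T_n^*=\|P\Ct_n^*\|^2+W,\qquad W=-2\langle P^\top P\Ct_n^*,Y\rangle+\|PY\|^2.
$$
As in Lemma~\ref{lem:stute}, with Gaussian tail bounds in place of Bernstein's inequality, $\Ct_n^*$ and $\bm Z_n^*$ are regular and $|Z_{n,j}^*(a)|\prec\sigma(a)+n^{-1/2}$. Hence $\|\Theta_j''Z_{n,j}^*\|\prec n^{-1/2}$ and $\|Y\|\prec n^{-1/4}$. It suffices to verify~\eqref{eq:small} and~\eqref{eq:large}.

\emph{Large $t$.} Up to an additive constant, each of the two replicates is a quadratic form in $(N_1,\dots,N_n)$. Its matrix is within $\Op(n^{-1/4})$, in operator norm, of that of $\|P\Ct_n^*\|^2$. The nonzero eigenvalues of the latter are those of the conditional covariance of $P\Ct_n^*$, which is within $\Op(n^{-1/2})$ of $\Gamma_C$. For each $k$, outside a negligible event, $k$ eigenvalues thus exceed a positive constant. The conditional characteristic function is then $O(|t|^{-k/2})$, which gives~\eqref{eq:large}.

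\emph{Size of $W$.} Integrals of $\Theta_j'$ in $u_j$ over intervals telescope, and are uniformly $\prec n^{-1/2}$. Cut the $u_j$-axis into $\lceil n^{1/6}\rceil$ equal intervals, and freeze the regular function $Z_{n,j}^*P^\top P\Ct_n^*$ in $u_j$ on each of them. Its integral against $\Theta_j'$ is then seen to be $\prec n^{1/6-1/2}+n^{-1/12-1/4}$. Thus $W\prec n^{-1/3}$ and, for $|t|\le n^\gamma$,
$$
\Ex^*e^{\ii tT_n^*}=\Ex^*f_t(P\Ct_n^*)+\ii t\,\Ex^*\{Wf_t(P\Ct_n^*)\}+\Op(t^2n^{-2/3}).
$$
The first term is expanded as in~\eqref{eq:cov}, with $C_n$ in place of $D$. In the second, Gaussian interpolation and~\eqref{eq:Theta} allow us to replace $\Bb_n^*$ by a copy of $\Bb$ independent of $\Xc_n$, changing the expectation by $\Op(n^{-3/4+10\gamma})$. We treat the two parts of $W$ after this replacement.

\emph{Cross term.} Its contribution is $-2\sum_j\int\Theta_j\rho_j$, where now $\rho_j(\bm u)=\Ex\{(P^\top P\Cb)(\bm u)Z_j(u_j)e^{\ii tT}\}$. As in Lemma~\ref{lem:dist}, $\rho_j$ has Lipschitz constant $O(n^{2\gamma})$ and vanishes for $u_j\in\{0,1\}$. Let $\bar\rho_j$ equal $\rho_j$ for $u_j\in[b_n,1-b_n]$ and zero for all other real $u_j$. Its increments over steps of length at most $2b_n$ are $O(b_nn^{2\gamma})$. By Lemma~\ref{lem:stute},
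$$
\int\Theta_j'\rho_j=\frac1{2b}\int\Cb_n(\bm u)\{\bar\rho_j(\bm u-b_n\bm e_j)-\bar\rho_j(\bm u+b_n\bm e_j)\}\,\dd\bm u=n^{-1/2}\times\text{linear}+\Op(n^{-3/4+2\gamma}).
$$
Similarly, $\int\Theta_j''\bar\rho_j$ is half the average over $y\in[0,b_n]$ of
$$
\int_{u_j\le1-y}\{\dot C_j(\bm u+y\bm e_j)-\dot C_j(\bm u)\}\{\bar\rho_j(\bm u)-\bar\rho_j(\bm u+y\bm e_j)\}\,\dd\bm u,
$$
which is $O(n^{-1+2\gamma}\log n)$ by~\eqref{eq:lip}. Finally, $\int\Theta_j''(\rho_j-\bar\rho_j)=O(n^{-1+2\gamma})$.

\emph{Quadratic term.} The $\Theta_j''$ can be dropped at a cost $\Op(n^{-3/4})$. What remains is a combination of integrals of $\Theta_j'(\bm u)\Theta_{j'}'(\bm u')$, with $\bm u'\in\{\bm u,s(\bm u)\}$, against the bounded nonrandom weights $\Ex\{Z_j(u_j)Z_{j'}(u'_{j'})e^{\ii tT}\}$. For $u_j\in[b_n,1-b_n]$, Lemma~\ref{lem:stute} gives
$$
\Theta_j'=\frac{n^{-1/4}}{2b}\big(\nabla_{-\bm Z_n+b\bm e_j}-\nabla_{-\bm Z_n-b\bm e_j}\big)\Ct_n+\Op(n^{-3/8}).
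$$
By Lemma~\ref{lem:lln}, only the terms with $j'=j$ and $\bm u'=\bm u$ matter. Since $\Ec(\delta_b-\delta_{-b})=2b$, the contribution is, up to $\Op(n^{-1/2-\tau})$,
$$
\frac{c_P}{2b\sqrt n}\sum_j\int\vartheta_j(\bm u)\,\Ex\{Z_j^2(u_j)e^{\ii tT}\}\,\dd\bm u=n^{-1/2}\,\Ex\big[\{Q(\bm Z)-\Delta\}e^{\ii tT}\big].
$$
This proves~\eqref{eq:small} for $T_n^*$. For the corrected replicate, $W$ has the extra term $-n^{-1/2}\hat Q(\bm Z_n^*)$. By~\eqref{eq:Theta} and Gaussian interpolation, it contributes $-n^{-1/2}\Ex\{Q(\bm Z)e^{\ii tT}\}+\Op(n^{-3/4})$, which leaves $R=-\Delta$.
\end{proof}

\end{document}
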